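\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathcal E}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\textbf{Convex splitting by hiding the test:\\ a short proof of Wilde's integral bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should binary tests on one pair of systems control a joint measurement on many? Wilde recently bounded the trace distance in the convex-split lemma by an integral of single-pair testing probabilities. We give a short proof of this bound, with the same constants, for arbitrary density operators on separable Hilbert spaces. The idea is to feed each threshold test back into the convex-split construction, in place of the state being hidden. One variance computation and one scalar Cauchy--Schwarz inequality then bound the type~II error probability of the test. They replace the operator Bessel inequality, the operator Cauchy--Schwarz step, and the tail estimate of the original proof. The same argument recovers Wilde's bounds for two position distributions and his sufficient number of positions. It also sharpens the integral bound: for a uniformly hidden pair, the integral can be averaged with the smallest value of its integrand.
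\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Background and motivation}
How well can an observer detect one correlated system among $K$ candidates? In the convex-split experiment of Anshu, Devabathini, and Jain~\cite{ADJ}, one half of a bipartite state is placed at a secret random position. The remaining positions are filled independently, and the observer holds all of them together with the other half. Upper bounds on the observer's advantage give compression protocols and secrecy guarantees.

Cheng and Gao related this advantage to hypothesis testing in finite dimensions, at the cost of a factor that counts eigenvalues~\cite{CG}. Wilde removed that factor and the restriction on dimension~\cite{Wilde}. His main theorem bounds the advantage by an integral over single-pair tests, and he applies it to private communication and key distillation. Shteyner, Gangwar, and Gour subsequently gave a finite-dimensional bound in terms of a different quantity, the smooth measured collision divergence~\cite[Eq.~(7)]{SGG}. They combine an exact $\chi^2$ identity with the Hermitian smoothing of Regula and Tomamichel~\cite{RT}. For privacy amplification, Regula and Cheng express bounds of this kind through tests with a quadratic constraint~\cite{RC}. To reach the integral bound along these lines, one would need that machinery and then a conversion to ordinary error probabilities. The only proof of the integral bound known to us is Wilde's.

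That proof turns the optimal joint measurement into an observable $H$ on one pair and integrates the threshold tests of $H$. The work lies in showing that these tests rarely accept an independent pair. Wilde splits the joint measurement into contributions from single sites and proves an operator Bessel inequality for them. He recombines them through an operator Cauchy--Schwarz inequality to bound the second moment of $H$. He then passes from moments to tails by optimizing a quadratic majorant. We show that the tail bound can be obtained in one step, without decomposing the measurement or estimating any moment of $H$.

\subsection{Summary of results}
Let $\rho_{AB}$ and $\tau_A$ be arbitrary states on separable Hilbert spaces, and let $K\ge1$ be an integer. The two preparations are
\begin{align}
 \omega_{A^KB}&\coloneqq\frac1K\sum_{i=1}^K\rho_{A_iB}\otimes\bigotimes_{j\ne i}\tau_{A_j},\label{eq:signal}\\
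 \omega^0_{A^KB}&\coloneqq\tau_A^{\otimes K}\otimes\rho_B.\label{eq:null}
\end{align}
Write $G^\eta(\rho_{AB}\Vert\tau_A)$ for the best probability of accepting $\rho_{AB}$ with a test that accepts each $\tau_A\otimes\sigma_B$ with probability at most $\eta$. Theorem~\ref{thm:main} is Wilde's bound~\cite[Theorem~3.1]{Wilde},
\begin{equation}\label{eq:intro-main}
 \frac12\norm{\omega_{A^KB}-\omega^0_{A^KB}}_1
 \le\int_0^1G^{1/(1+4Kt^2)}(\rho_{AB}\Vert\tau_A)\,dt .
\end{equation}

Our proof uses the linearity of \eqref{eq:signal} and \eqref{eq:null} in the hidden state. Suppose that the test at threshold $t$ accepts an independent pair with probability $\beta$. We hide the accepted part of that pair in place of $\rho_{AB}$. By the definition of the threshold, the observer's measurement responds by at least $t\beta$. But the perturbation we have made is an average of $K$ orthogonal terms, each with squared norm at most $\beta(1-\beta)$. Therefore
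\begin{equation}\label{eq:intro-key}
 t\beta\le\frac12\sqrt{\frac{\beta(1-\beta)}{K}} .
\end{equation}
Solving for $\beta$ gives exactly the tolerance in \eqref{eq:intro-main}.

The same computation proves the other convex-split upper bounds of Theorem~3.3 and Corollary~3.4 in~\cite{Wilde}, with unchanged hypotheses and constants. These appear below as Theorem~\ref{thm:two} and Corollary~\ref{cor:size}. A different choice of test improves \eqref{eq:intro-main} to
\begin{equation}\label{eq:intro-half}
 \frac12\norm{\omega_{A^KB}-\omega^0_{A^KB}}_1
 \le\frac12\int_0^1G^{1/(1+4Kt^2)}(\rho_{AB}\Vert\tau_A)\,dt
 +\frac12\,G^{1/(1+4K)}(\rho_{AB}\Vert\tau_A).
\end{equation}
We do not revisit the converse bounds or the coding theorems of~\cite{Wilde}.

Several ingredients come from earlier work. The observable $H$ and the integration over its thresholds are Wilde's. Orthogonality of centered terms at distinct sites is standard, and it appears in~\cite{GB,BCG} as well as in~\cite{Wilde}. Correlating a bounded function with a sum of independent variables is a familiar way to bound influences~\cite[Section~2.3]{OD}. The classical form of \eqref{eq:intro-key} is closely related to bounds on the number of pivotal players~\cite{AS,GRYY} and to the Hammersley--Chapman--Robbins inequality~\cite{Ham,CR}. Perturbing a state by multiplication on one side is the device behind the right logarithmic derivative~\cite{YL}. Our contribution is to apply such a perturbation, built from the threshold test itself, to convex splitting.

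\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{ssec:proof} contains the whole proof of \eqref{eq:intro-main}. Sections~\ref{ssec:two} and~\ref{ssec:size} derive the extensions, and the main proof does not depend on them.

\section{States, tests, and the background average}\label{sec:prelim}
All Hilbert spaces are separable. States are positive operators of unit trace, and an effect is an operator $0\le Q\le I$. Bounded operators act as the identity on systems omitted from their subscripts, and $\xi_B\coloneqq\Tr_A[\xi_{AB}]$ for trace-class $\xi_{AB}$. We write $x_+\coloneqq\max\{x,0\}$ and use $\{H>t\}$ for the spectral projector of $H$ onto $(t,\infty)$.

Beyond the spectral theorem, we need three textbook facts. First, for two states $\omega$ and $\omega'$,
\begin{equation}\label{eq:helstrom}
 \tfrac12\norm{\omega-\omega'}_1=\max_{0\le W\le I}\Tr[W(\omega-\omega')].
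\end{equation}
Second, every bounded linear functional on the trace class has the form $\xi\mapsto\Tr[H\xi]$ for a unique bounded operator $H$. Third, a state $\pi$ defines a positive semidefinite form on bounded operators,
\begin{equation}\label{eq:form}
 \langle X,Y\rangle_\pi\coloneqq\Tr[X^\dag Y\pi],\qquad
 \norm{X}_\pi^2\coloneqq\langle X,X\rangle_\pi .
\end{equation}
This form obeys the Cauchy--Schwarz inequality, and $\norm{X}_\pi$ is at most the operator norm of $X$.

The background state $\tau_A=\sum_k\lambda_k|k\rangle\langle k|_A$ averages a bounded operator $F_{AB}$ to the operator $\E(F)\coloneqq\sum_k\lambda_k\langle k|_AF_{AB}|k\rangle_A$ on $B$. Taking the partial trace in this eigenbasis shows that, for every state $\sigma_B$,
\begin{equation}\label{eq:average}
 \Tr_A[F_{AB}(\tau_A\otimes\sigma_B)]=\E(F)\,\sigma_B .
\end{equation}

The type~II error probability of an effect $Q_{AB}$ against $\tau_A\otimes\sigma_B$ is $\Tr[Q_{AB}(\tau_A\otimes\sigma_B)]$. For $\eta\ge0$, the testing curve is
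\begin{equation}\label{eq:curve}
 G^\eta(\rho_{AB}\Vert\tau_A)\coloneqq\sup_{0\le Q\le I}
 \bigl\{\Tr[Q\rho_{AB}]:\Tr[Q(\tau_A\otimes\sigma_B)]\le\eta\text{ for all states }\sigma_B\bigr\}.
\end{equation}
It is nondecreasing in $\eta$. By \eqref{eq:average}, the constraint is equivalent to $\E(Q)\le\eta I_B$, which is the form used in~\cite{Wilde}.

\section{A direct proof of the convex-split bound}\label{sec:cover}
What happens if the test is hidden instead of the signal? The answer proves the following theorem.

\begin{theorem}[Wilde's integral bound]\label{thm:main}
Let $\rho_{AB}$ and $\tau_A$ be states on separable Hilbert spaces, and let $K\ge1$ be an integer. The states in \eqref{eq:signal} and \eqref{eq:null} satisfy
\begin{equation}\label{eq:main}
 \frac12\norm{\omega_{A^KB}-\omega^0_{A^KB}}_1
 \le\int_0^1G^{1/(1+4Kt^2)}(\rho_{AB}\Vert\tau_A)\,dt .
\end{equation}
\end{theorem}

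\subsection{Hiding the test}\label{ssec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For trace-class $\xi_{AB}$, set
\begin{equation}\label{eq:delta}
 \Delta(\xi)\coloneqq\frac1K\sum_{i=1}^K\xi_{A_iB}\otimes\bigotimes_{j\ne i}\tau_{A_j}-\tau_A^{\otimes K}\otimes\xi_B .
\end{equation}
Let $W$ attain \eqref{eq:helstrom} for $\Delta(\rho)=\omega-\omega^0$, and define $H_{AB}$ by
\begin{equation}\label{eq:H}
 \Tr[H\xi]=\Tr[W\Delta(\xi)]\qquad\text{for all trace-class }\xi_{AB}.
\end{equation}
When $\xi$ is a state, the right side is a difference of two probabilities. So $H$ is self-adjoint with $H\le I$, and
\begin{equation}\label{eq:layer}
 \tfrac12\norm{\omega-\omega^0}_1=\Tr[H\rho]\le\Tr[H_+\rho]=\int_0^1\Tr[\{H>t\}\rho]\,dt .
\end{equation}
Fix $t>0$ and a state $\sigma_B$. Put $T\coloneqq\{H>t\}$ and $\beta\coloneqq\Tr[T(\tau_A\otimes\sigma_B)]$. By \eqref{eq:curve}, it suffices to show that $\beta\le1/(1+4Kt^2)$.

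We apply \eqref{eq:H} to $\xi\coloneqq T(\tau_A\otimes\sigma_B)$. Let $\pi\coloneqq\tau_A^{\otimes K}\otimes\sigma_B$ and $D_i\coloneqq T_{A_iB}-\E(T)$. Equation~\eqref{eq:average} gives
\begin{equation}\label{eq:plant}
 \Delta(\xi)=Z\pi\quad\text{with}\quad Z\coloneqq\frac1K\sum_{i=1}^KD_i,
 \qquad\text{and}\qquad \Tr_{A_i}[D_i\pi]=0 .
\end{equation}
The last identity makes $D_i$ orthogonal, in the form \eqref{eq:form}, to every operator that acts trivially on $A_i$. Such operators include $I$, the $D_j$ with $j\ne i$, and $\E(T)-\beta I$. Since $T_{A_iB}-\beta I=D_i+(\E(T)-\beta I)$, Pythagoras' theorem gives
\begin{equation}\label{eq:variance}
 \norm{Z}_\pi^2=\frac1{K^2}\sum_{i=1}^K\norm{D_i}_\pi^2
 \le\frac1{K^2}\sum_{i=1}^K\norm{T_{A_iB}-\beta I}_\pi^2=\frac{\beta(1-\beta)}K .
\end{equation}
Now $HT\ge tT$, and $W-I/2$ has operator norm at most $1/2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:key}
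 t\beta\le\Tr[H\xi]=\langle W,Z\rangle_\pi=\langle W-I/2,Z\rangle_\pi
 \le\frac12\sqrt{\frac{\beta(1-\beta)}K}.
\end{equation}
Squaring gives $4Kt^2\beta\le1-\beta$, which is the required bound.
\end{proof}

The proof has a simple classical reading. For $\beta>0$, the distribution $\xi/\beta$ is the independent pair conditioned on acceptance, and its $\chi^2$ divergence from that pair is $(1-\beta)/\beta$. Hiding it among $K$ positions leaves an advantage of at most $\frac12\sqrt{(1-\beta)/(K\beta)}$, while $W$ achieves at least $t$.

In the quantum case, the post-measurement state $T(\tau_A\otimes\sigma_B)T/\beta$ would not serve, because it can leave the support of $\tau_A\otimes\sigma_B$. The one-sided product $\xi$ keeps both classical estimates. It need not be Hermitian, but this does no harm, since \eqref{eq:H} is a linear identity.

\subsection{Other tests and other position distributions}\label{ssec:two}
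Nothing in \eqref{eq:plant} requires a projector or uniform weights. For $N\ge1$ and a probability distribution $p$ on $\{0,\ldots,N\}$, let
\begin{equation}\label{eq:mixture}
 \Omega_p(\xi)\coloneqq p_0\,\tau_A^{\otimes N}\otimes\xi_B+\sum_{i=1}^Np_i\,\xi_{A_iB}\otimes\bigotimes_{j\ne i}\tau_{A_j}.
\end{equation}
Given a second distribution $q$, define
\begin{equation}\label{eq:weights}
 c_i\coloneqq p_i-q_i,\qquad a\coloneqq\frac12\sum_{i=0}^N|c_i|,\qquad s\coloneqq\sum_{i=1}^Nc_i^2 .
\end{equation}
Theorem~\ref{thm:main} concerns $N=K$, with $p$ uniform on $\{1,\ldots,K\}$ and $q_0=1$. In that case $a=1$ and $s=1/K$. We write $\mathbb E_\sigma[F]\coloneqq\Tr[F(\tau_A\otimes\sigma_B)]$ and $\Var_\sigma[F]\coloneqq\mathbb E_\sigma[F^2]-\mathbb E_\sigma[F]^2$.

\begin{lemma}[Hiding an observable]\label{lem:cov}
Let $W$ be an effect on $A^NB$, and define $H_{AB}$ by \eqref{eq:H} with $\Delta\coloneqq\Omega_p-\Omega_q$. Then $-aI\le H\le aI$. For every bounded self-adjoint $F_{AB}$ and every state $\sigma_B$,
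\begin{equation}\label{eq:cov}
 \bigl|\mathbb E_\sigma[HF]\bigr|\le\tfrac12\sqrt{s\Var_\sigma[F]} .
\end{equation}
\end{lemma}
\begin{proof}
For a state $\xi$ we have $\Tr[H\xi]=\sum_{i=0}^Nc_iw_i$ with $w_i\in[0,1]$. The positive $c_i$ sum to $a$ and the negative ones to $-a$, which gives the first claim.

Let $\pi\coloneqq\tau_A^{\otimes N}\otimes\sigma_B$, $D_i\coloneqq F_{A_iB}-\E(F)$, and $Z\coloneqq\sum_{i=1}^Nc_iD_i$. Since $c_0=-\sum_{i=1}^Nc_i$, equation~\eqref{eq:average} gives $\Delta(F(\tau_A\otimes\sigma_B))=Z\pi$ and $\Tr_{A_i}[D_i\pi]=0$. The orthogonality used for \eqref{eq:variance} therefore holds again, and
\[
 \norm{Z}_\pi^2=\sum_{i=1}^Nc_i^2\norm{D_i}_\pi^2
 \le\sum_{i=1}^Nc_i^2\norm{F_{A_iB}-\mathbb E_\sigma[F]I}_\pi^2=s\Var_\sigma[F].
\]
Apply Cauchy--Schwarz to $\mathbb E_\sigma[HF]=\langle W-I/2,Z\rangle_\pi$.
\end{proof}

The choices $F=I$ and $F=H$ give $\mathbb E_\sigma[H]=0$ and $\mathbb E_\sigma[H^2]\le s/4$. These are the moment estimates of~\cite[Lemma~3.2]{Wilde}, and they imply \eqref{eq:cov} in turn. The form \eqref{eq:cov} is quicker to prove, and it applies to a test directly.

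If $p=q$, the two mixtures are equal. Otherwise $s>0$, and $s\le\max_i|c_i|\sum_i|c_i|\le2a^2$. The number $t_0\coloneqq(a^2-s/4)/(2a)$ then lies in $(0,a)$. Following~\cite{Wilde}, set
\begin{equation}\label{eq:h}
 h(t)\coloneqq\begin{cases}
 \bigl(\sqrt{t^2+s/4}-t\bigr)/2,&0\le t\le t_0,\\[2pt]
 (a-t)\,s/(s+4a^2),&t_0<t<a .
 \end{cases}
\end{equation}

\begin{theorem}[Two position distributions]\label{thm:two}
Let $\rho_{AB}$ and $\tau_A$ be states on separable Hilbert spaces, and let $p\ne q$ be probability distributions on $\{0,\ldots,N\}$. Write $G^\eta\coloneqq G^\eta(\rho_{AB}\Vert\tau_A)$ and $d\coloneqq\frac12\norm{\Omega_p(\rho)-\Omega_q(\rho)}_1$. With the notation in \eqref{eq:weights} and \eqref{eq:h},
\begin{align}
 d&\le\frac12\int_0^aG^{s/(s+4t^2)}\,dt+\frac a2\,G^{s/(s+4a^2)}
 \le\int_0^aG^{s/(s+4t^2)}\,dt,\label{eq:two-integral}\\
 d&\le t+(a-t)\,G^{h(t)/(a-t)}\qquad(0\le t<a).\label{eq:two-single}
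\end{align}
\end{theorem}
Theorem~3.3 of~\cite{Wilde} consists of \eqref{eq:two-single} and the outer inequality in \eqref{eq:two-integral}. The middle expression is the refinement, and it reduces to \eqref{eq:intro-half} when $a=1$ and $s=1/K$.

\begin{proof}
Take $W$ optimal in Lemma~\ref{lem:cov}, so that $d=\Tr[H\rho]$. Let $\sigma_B$ be any state.

\emph{The integral estimate.}
For $0<t\le a$, let $f_t(x)\coloneqq\min\{1,x_+/t\}$ and $F\coloneqq f_t(H)$. We test with the effect $F^2$ and put $\beta\coloneqq\mathbb E_\sigma[F^2]$. The scalar inequalities $xf_t(x)\ge tf_t(x)^2$ and $f_t(x)\ge f_t(x)^2$ give $\mathbb E_\sigma[HF]\ge t\beta$ and $\Var_\sigma[F]\le\beta-\beta^2$. Thus \eqref{eq:cov} yields $t\beta\le\frac12\sqrt{s\beta(1-\beta)}$, or $\beta\le s/(s+4t^2)$. As $\sigma_B$ is arbitrary,
\[
 \Tr[f_t(H)^2\rho]\le G^{s/(s+4t^2)}.
\]
For $0\le x\le a$ we have $\int_0^af_t(x)^2\,dt=2x-x^2/a$. Hence, for all $x\le a$,
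\begin{equation}\label{eq:soft-layer}
 x\le x_+=\frac12\int_0^af_t(x)^2\,dt+\frac a2f_a(x)^2 .
\end{equation}
Integrating \eqref{eq:soft-layer} against the spectral distribution of $H$ in the state $\rho$ proves the first inequality in \eqref{eq:two-integral}. The second holds because the integrand is smallest at $t=a$.

\emph{The single-test estimate.}
For $0\le t<a$, let $F\coloneqq(H-tI)_+$ have mean $m\coloneqq\mathbb E_\sigma[F]$ and variance $v\coloneqq\Var_\sigma[F]$. Since $HF=F^2+tF$, inequality \eqref{eq:cov} gives $v+m^2+tm\le\frac12\sqrt{sv}\le v+s/16$. The variance cancels, leaving
\begin{equation}\label{eq:excess}
 m(m+t)\le s/16,\qquad\text{that is,}\qquad m\le\bigl(\sqrt{t^2+s/4}-t\bigr)/2 .
\end{equation}
The effect $Q^t\coloneqq F/(a-t)$ thus satisfies $\mathbb E_\sigma[Q^t]\le h(t)/(a-t)$ for $t\le t_0$. At $t_0$ the square root equals $a-t_0$, and the bound equals $s/(s+4a^2)$.

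For $x\le a$, the function $(x-t)_+/(a-t)=\bigl(1-\frac{a-x}{a-t}\bigr)_+$ is nonincreasing in $t$. So for $t>t_0$ we have $Q^t\le Q^{t_0}$, and again $\mathbb E_\sigma[Q^t]\le h(t)/(a-t)$. Taking the expectation of $H\le tI+(a-t)Q^t$ in $\rho$ proves \eqref{eq:two-single}.
\end{proof}

For a copied fair bit with $\tau_A=I_A/2$, the testing curve is $G^\eta=\min\{1,2\eta\}$~\cite[Appendix~A]{Wilde}. At $K=1000$, the bound \eqref{eq:intro-half} is about $0.0203$, compared with about $0.0401$ for \eqref{eq:main}. The refinement does not supersede \eqref{eq:two-single}, which gives about $0.0158$ at $t=0$ in this example.

\subsection{A sufficient number of positions}\label{ssec:size}
To choose $K$ from a single testing tolerance, define for $0\le\varepsilon<1$
\begin{equation}\label{eq:b}
 b_\varepsilon(\rho_{AB}\Vert\tau_A)\coloneqq\inf_{0\le Q\le I}
 \Bigl\{\sup_{\sigma_B}\mathbb E_\sigma[Q]:\Tr[Q\rho_{AB}]\ge1-\varepsilon\Bigr\}.
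\end{equation}
Exchanging the infimum and the supremum gives $2^{-I_H^\varepsilon(\rho_{AB}\Vert\tau_A)}$, where $I_H^\varepsilon$ is the optimized hypothesis-testing mutual information of~\cite{CG,Wilde}. We need only the immediate inequality $b_\varepsilon\ge2^{-I_H^\varepsilon}$.

\begin{corollary}[Wilde's condition on $K$]\label{cor:size}
In the setting of Theorem~\ref{thm:main}, let $0\le\delta<\varepsilon<1$, and suppose that $b\coloneqq b_{1-\varepsilon+\delta}(\rho_{AB}\Vert\tau_A)>0$. Then
\begin{equation}\label{eq:size}
 K\ge\frac1{16\,b\,(b+\delta)}\quad\Longrightarrow\quad
 \frac12\norm{\omega_{A^KB}-\omega^0_{A^KB}}_1\le\varepsilon .
\end{equation}
In particular, for $\delta>0$ it suffices that $K\ge2^{I_H^{1-\varepsilon+\delta}(\rho_{AB}\Vert\tau_A)}/(16\delta)$.
\end{corollary}
\begin{proof}
Here $a=1$ and $s=1/K$, so $F\coloneqq(H-\delta I)_+$ is an effect. By \eqref{eq:excess}, its mean $m=\mathbb E_\sigma[F]$ satisfies $m(m+\delta)\le1/(16K)\le b(b+\delta)$. Thus $m\le b$ for every $\sigma_B$.

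We finish with the rescaling used in~\cite{Wilde}. If the distance $\Tr[H\rho]$ exceeded $\varepsilon$, then $\gamma\coloneqq\Tr[F\rho]$ would exceed $\varepsilon-\delta$. The effect $(\varepsilon-\delta)F/\gamma$ would be feasible in the definition of $b$, with value at most $(\varepsilon-\delta)b/\gamma<b$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
The convex-split construction is linear, so it can be applied to the part of an independent pair that a test accepts. The result is an average of orthogonal terms, and its norm limits the response of any joint measurement. For threshold projectors this gives Wilde's integral bound directly. Two other functions of the same observable give the refined integral bound and the single-test bounds.

\subsection{Future directions}
We have not determined whether the coefficient $1/2$ of the integral in \eqref{eq:intro-half} can be lowered. It would also be useful to know whether hiding a test gives equally short proofs for multipartite convex splitting and for decoupling by a random unitary.

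\paragraph{Statement on AI usage.}
This paper was written by an AI system. Its proofs have not been refereed or formally verified.

\end{document}
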